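# A short route to the Fisher information rate: Missing information and synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riechers found that the Fisher information rate of a stochastic process can be read from a unifilar presentation, as the stationary average of the information in one transition. His derivation builds a dynamic over classes of histories and decomposes it spectrally. We give a short proof that needs neither construction. Revealing the initial state makes the information additive, and a single guess of the current state recovers all but a sublinear part of it. The proof covers countably many states, periodic and nonergodic processes, and models to which an observer never synchronizes exactly. It also makes precise the faithfulness that the formula requires, which holds at almost every parameter value but cannot be omitted. The closed forms for the myopic rate and the excess information follow from the same identity.

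---

Someone who joins a conversation late is confused for a while, and then follows it as well as anyone. What they missed is a shrinking fraction of what they have heard.

An observer of a unifilar hidden Markov model is in the same position. The initial state and the observed symbols determine every later state, so the initial state is all that is hidden. If missing it costs only a vanishing fraction of the information, then the information rate can be computed as though nothing were hidden. We turn this remark into a proof of the main result of Ref. [1].

Throughout, $X_{1:L}=X_1,\dots,X_L$ are observations from a countable alphabet. Their law depends on a parameter vector $\vec\theta$ in an open subset of $\mathbb R^d$. We write $\|Y\|^2=\mathbb E\,Y^2$.

## I. Introduction to the information rate

The Fisher information matrix of $L$ observations has elements

$$
(\mathcal F_L)_{m,n}=\mathbb E\bigl[\partial_{\theta_m}\ln\Pr(X_{1:L})\;\partial_{\theta_n}\ln\Pr(X_{1:L})\bigr],\qquad \mathcal F_0=0 .
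$$

Its increment $f_L=\mathcal F_L-\mathcal F_{L-1}$ is the *myopic information rate*. Ref. [2] defines the *information rate* as $f=\lim\mathcal F_L/L$, and Ref. [1] defines it as $\lim f_L$. Whenever the second limit exists, it equals the first. The *myopic excess information* is $\epsilon_L=\mathcal F_L-Lf$, and its limit $\epsilon$ is the *excess information*.

Ref. [2] evaluated these quantities at finite Markov order. Ref. [1] reached infinite Markov order in three stages:

1. Group histories into "estimation states", with transition operator $W$.
2. Assume that the spectrum of $W$ consists of isolated eigenvalues, and expand $W^{L-1}$ by a spectral decomposition for nondiagonalizable operators.
3. Keep the stationary term, and regard any other unifilar presentation as a fine graining of the estimation states.

Our proof of the rate formula works directly on the given presentation and omits all three stages. This matters even for small models, since a two-state presentation can have infinitely many estimation states and need not be a fine graining of them (Sec. VII B).

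The ingredients are classical. The score of a Markov chain is a martingale [3], and Fisher information obeys the missing-information principle [4, 5]. Conditioning on the initial state is how Ref. [6] obtains the *entropy* rate of a finite unifilar model. There the effect of conditioning is at most the entropy of that state. Fisher information has no such bound, and the estimate in Sec. IV takes its place.

## II. Preview of the results

A symmetric matrix is determined by its quadratic form. We therefore fix an arbitrary direction in parameter space, write $\partial$ for the derivative along it at $\vec\theta$, and treat information as a scalar in the proofs.

**Definition 1.** A *unifilar presentation* consists of a countable state set, an initial distribution $\mu(s)$, emission probabilities $\mathrm P(x|s)$, and a rule giving $S_{t+1}$ as a function of $(S_t,X_t)$. The probabilities depend on the parameters and the rule does not. Together they generate the process for all parameters near $\vec\theta$.

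Let $T$ be the state-to-state transition matrix, and let $\Pr(w|s)$ be the probability of emitting the word $w$ from $s$. The *scores* and the *information vector* are

$$
\sigma_0=\partial\ln\mu(S_1),\qquad \sigma_t=\partial\ln \mathrm P(X_t|S_t)\quad(t\ge1),\qquad \vec f(s)=\sum_x\frac{[\partial \mathrm P(x|s)]^2}{\mathrm P(x|s)} .
$$

A differentiable probability that vanishes at $\vec\theta$ has zero derivative there, and we omit such terms.

Ref. [1] invokes standard regularity assumptions and asks that the presentation be faithful. We make both requirements explicit.

**Definition 2.** A presentation is *regular* if:

1. its probabilities are differentiable, and the sums $\sum_x\mathrm P(x|s)$ and $\sum_s\mu(s)\Pr(w|s)$ can be differentiated term by term;
2. the variables $\sigma_0^2,\sigma_1^2,\dots$ are uniformly integrable, for each direction;
3. the averages $L^{-1}\sum_{t=1}^L\mu T^{t-1}$ converge entrywise to a probability distribution $\pi$, necessarily stationary.

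With finitely many states and symbols, differentiability implies all of this. For a stationary presentation, meaning $\mu=\pi$, conditions 2 and 3 say only that $\|\sigma_0\|^2$ and $\pi\vec f$ are finite.

**Definition 3.** Two states are *equivalent* if, for every word $w$, they give $\Pr(w|\cdot)$ the same value and gradient at $\vec\theta$. Let $\delta_k$ be the least probability of error in guessing $S_{k+1}$, up to equivalence, from $X_{1:k}$. The presentation is *faithful* if $\delta_k\to0$.

The main result is the rate formula of Ref. [1].

**Theorem.** *For every regular, faithful unifilar presentation,*

$$
\lim_{L\to\infty}\frac{(\mathcal F_L)_{m,n}}{L}=\sum_s\pi(s)\sum_x\frac{[\partial_{\theta_m}\mathrm P(x|s)]\,[\partial_{\theta_n}\mathrm P(x|s)]}{\mathrm P(x|s)} .\tag{1}
$$

*In particular, this is the value of $\lim(f_L)_{m,n}$ whenever that limit exists.*

Ref. [1] also writes the inner sum as $-\sum_x\mathrm P\,\partial_{\theta_m}\partial_{\theta_n}\ln\mathrm P$. The two forms agree when the support is locally constant and $\sum_x\mathrm P(x|s)=1$ can be differentiated twice term by term.

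Secs. III and IV contain the whole proof of the theorem. Sec. V recovers the finite-length formulas of Ref. [1], and the convergence of $f_L$ under the assumptions made there.

The rest of the paper shows that our formulation does not weaken the result. Sec. VI proves that presentations built from histories, as in Ref. [1], are faithful, and that every regular presentation is faithful at almost every parameter value. Sec. VII gives examples, including one in which Eq. (1) fails without faithfulness. App. A proves that $f_L$ itself converges for every finite, stationary, faithful presentation. App. B shows that it need not converge with infinitely many states.

## III. Revealing the initial state

By unifilarity, $\Pr(S_1,X_{1:L})=\mu(S_1)\prod_{t=1}^L\mathrm P(X_t|S_t)$. An observer who is told $S_1$ therefore has score

$$
Z_L=\sigma_0+\sigma_1+\dots+\sigma_L .
$$

Given $(S_1,X_{1:t-1})$, the term $\sigma_t$ has mean $\sum_x\partial\mathrm P(x|S_t)=0$. So $Z_L$ is a martingale, and its terms are orthogonal.

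Differentiating $\Pr(w)=\sum_s\mu(s)\Pr(w|s)$ and dividing by $\Pr(w)$ shows that the score of the observations alone is $\mathbb E[Z_L|X_{1:L}]$. This is the orthogonal projection of $Z_L$ onto functions of $X_{1:L}$. Pythagoras' theorem gives

$$
\mathcal F_L=\sum_{t=0}^L\|\sigma_t\|^2-J_L,\qquad J_L=\min_G\,\bigl\|Z_L-G(X_{1:L})\bigr\|^2 .\tag{2}
$$

We call $J_L$ the *missing information*, following Ref. [4].

For $t\ge1$ we have $\|\sigma_t\|^2=\mu T^{t-1}\vec f$, which equals $\pi\vec f$ in the stationary case. In general, its average over $1\le t\le L$ tends to $\pi\vec f$. Indeed, the law of $(S_t,X_t)$ at a uniformly chosen such time tends to $\pi(s)\mathrm P(x|s)$, and the $\sigma_t^2$ are uniformly integrable.

It remains to show that $J_L=o(L)$. By Eq. (2), one good choice of $G$ suffices.

## IV. Guessing the current state

Uniform integrability says that

$$
\omega(p)=\sup\bigl\{\mathbb E[\sigma_t^2\mathbf 1_A]:t\ge0,\ \Pr(A)\le p\bigr\}
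$$

is bounded by a constant $C$ and tends to zero as $p\to0$. Note also that

$$
Z_t-Z_k=\partial\ln\Pr(X_{k+1:t}|S_{k+1})\qquad(t\ge k).\tag{3}
$$

An observer who knows $S_{k+1}$ up to equivalence can thus compute every later score.

The simplest case takes one line. Let $\tau$ be the first $k$ at which $X_{1:k}$ determines $S_{k+1}$ up to equivalence. If $\tau$ is almost surely finite, take $G=Z_L-Z_{\min(\tau,L)}$. Orthogonality gives

$$
J_L\le\sum_{t=0}^L\mathbb E[\sigma_t^2\mathbf 1_{\tau\ge t}]\le\sum_{t=0}^L\omega\bigl(\Pr(\tau\ge t)\bigr)=o(L).
$$

In general the observer never becomes certain, so we let them guess. To limit the damage from a wrong guess, they stop adding scores just before the total becomes large. This is the usual stopping device of martingale theory.

Fix $k<L$ and $a>0$. Let $\rho$ be the first $t\in\{k+1,\dots,L\}$ with $|Z_t-Z_k|>a\sqrt L$, or $L+1$ if there is none. Split the score as

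$$
Z_L=Z_k+Y+R_L,\qquad Y=Z_{\rho-1}-Z_k,\qquad R_t=\sum_{\rho\le j\le t}\sigma_j .
$$

*The term $Y$ can be guessed.* By Eq. (3), it is a function of $X_{k+1:L}$ and the equivalence class of $S_{k+1}$. Let $G$ be that function evaluated at the best guess from $X_{1:k}$, with $G=0$ if the guessed state cannot emit $X_{k+1:L}$. Both $Y$ and $G$ are bounded in absolute value by $a\sqrt L$, and they agree when the guess is right. Hence

$$
\|Y-G\|\le2a\sqrt{L\delta_k}.
$$

*The term $R_L$ is small.* Kolmogorov's maximal inequality for martingales [7] gives

$$
\Pr(\rho\le L)\le\frac{\|Z_L-Z_k\|^2}{a^2L}\le\frac{C}{a^2}.
$$

Moreover, $R_t^2-R_{t-1}^2=2R_{t-1}\sigma_t+\sigma_t^2\mathbf 1_{\rho\le t}$. The first term has mean zero, because $(S_1,X_{1:t-1})$ determines $R_{t-1}$. Summing over $t$ gives $\|R_L\|^2\le L\,\omega(C/a^2)$.

The triangle inequality now yields

$$
\sqrt{\frac{J_L}{L}}\le\frac{\|Z_k\|}{\sqrt L}+2a\sqrt{\delta_k}+\sqrt{\omega(C/a^2)} .\tag{4}
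$$

Let $L\to\infty$, then $k\to\infty$, then $a\to\infty$. The three terms vanish in turn, and the theorem is proved. ∎

## V. Myopic rates and excess information

The finite-length results of Ref. [1] are the case of Eq. (2) in which nothing is missing. Here our argument is the chain-rule argument of Ref. [1] in shorter notation.

Two finite histories of positive probability belong to the same *estimation state* if they induce the same law of the future for all parameters near $\vec\theta$. Appending a symbol respects this relation. The estimation states therefore form a unifilar presentation, with transition matrix $W$, started at the class $\langle\varnothing|$ of the empty history. (The neighborhood of $\vec\theta$ may depend on the histories. This is harmless, since each word probability has finitely many factors.)

Assume only condition 1 of Definition 2 and that each $\mathcal F_L$ is finite. The initial state is known, so $\sigma_0=0$ and $J_L=0$. Write $|f\rangle$ for the information vector of this presentation. Taking differences in Eq. (2) gives the first of the formulas

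$$
f_L=\langle\varnothing|W^{L-1}|f\rangle,\qquad \mathrm H[X_L|X_{1:L-1}]=\langle\varnothing|W^{L-1}|h\rangle .\tag{5}
$$

In the second, $h(s)$ is the entropy of $\mathrm P(\cdot|s)$. It holds because $X_L$ has law $\mathrm P(\cdot|S_L)$ given the history, and $S_L$ has law $\langle\varnothing|W^{L-1}$. Myopic information and myopic entropy thus depend on $L$ through the same vector. They draw on the same relaxation modes, with different and possibly zero amplitudes.

To take limits, suppose that $W^L$ converges in operator norm to some $W_1$, on a space of vectors containing $|f\rangle$. The spectral and aperiodicity assumptions of Ref. [1] serve to ensure this. Then

$$
f_L\to f=\langle\varnothing|W_1|f\rangle .
$$

With a single attractor, every row of $W_1$ is the unique stationary distribution $\pi$, so $f=\pi\vec f$. A fine graining of the states gives the same value, since its stationary distribution projects onto $\pi$ and copies of a state share the same $\vec f$.

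Put $Q=W-W_1$. Since $WW_1=W_1W=W_1^2=W_1$, we have $Q^n=W^n-W_1\to0$ for $n\ge1$. So $I-Q$ is invertible, and summing Eq. (5) gives

$$
\epsilon_L=\langle\varnothing|(I-Q)^{-1}(I-Q^L)|f\rangle-f,\qquad \epsilon=\langle\varnothing|(I-Q)^{-1}|f\rangle-f .\tag{6}
$$

For a stationary presentation satisfying the theorem, Eq. (2) also gives a formula that does not involve $W$:

$$
\epsilon_L=\mathcal F(\pi)-J_L .\tag{7}
$$

Here $\mathcal F(\pi)=\|\sigma_0\|^2$ is the Fisher information of the stationary state. Eq. (7) is the Fisher counterpart of the identity that excess entropy is statistical complexity minus crypticity [8].

## VI. Faithful presentations and belief states

A presentation with a known initial state has $\delta_k=0$. A stationary presentation whose state is a function of the infinite past has $\delta_k\to0$, by martingale convergence of the belief state given the last $k$ symbols. Splitting states into equivalent copies does not change $\delta_k$. So the estimation states, the $\epsilon$-machine when its topology is locally constant, and their redundant versions are all faithful.

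For a presentation given only as a generator, there is a direct test.

*A regular presentation is faithful if any two states with the same word probabilities at $\vec\theta$ are equivalent.*

The argument is a form of the merging of opinions of Blackwell and Dubins [9]. For finite $\epsilon$-machines, the conclusion is due to Ref. [6].

Let $q_k(s)=\Pr(S_1=s|X_{1:k})$. By unifilarity and Bayes' rule, for each $m$,

$$
\mathbb E\sum_{|w|=m}\bigl|\Pr(w|S_{k+1})-\Pr(X_{k+1:k+m}=w|X_{1:k})\bigr|=\sum_s\mathbb E\,|q_{k+m}(s)-q_k(s)| .\tag{8}
$$

Each $q_k(s)$ is a bounded martingale, so it converges in mean. The term indexed by $s$ is at most $2\mu(s)$. Hence both sides tend to zero as $k\to\infty$.

Given $\eta>0$, choose a finite set $K$ of states with $\pi(K)>1-\eta$. Then $\Pr(S_{k+1}\in K)>1-\eta$ for infinitely many $k$. By hypothesis, there are finitely many words and a $\gamma>0$ such that any two inequivalent states in $K$ differ by more than $2\gamma$ in the probability of one of those words.

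Let the observer guess any state in $K$ whose probabilities for those words all lie within $\gamma$ of the observer's own forecasts. Along the chosen values of $k$, Eq. (8) shows that the true state qualifies with probability at least $1-\eta-o(1)$. When it does, every qualifying state is equivalent to it. Finally, $\delta_k$ is nonincreasing, because equivalent states have equivalent successors. So $\lim\delta_k\le\eta$, which proves the test.

*If the probabilities are differentiable throughout an open parameter set, the test is passed at almost every point of that set.*

To see this, fix $s,s',w$ and put $D=\Pr(w|s)-\Pr(w|s')$. On a line parallel to the $m$th axis, the points with $D=0$ and $\partial_{\theta_m}D\ne0$ are isolated, hence countable. By Fubini's theorem, they form a null set in parameter space. There are only countably many choices of $s,s',w,m$.

## VII. Two examples

### A. Infinite Markov order

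The Even process has two states. State $A$ emits $0$ and stays with probability $1-p$, or emits $1$ and moves to $B$ with probability $p$. State $B$ emits $1$ and returns to $A$. With $\mu=\pi=(1,p)/(1+p)$, we find

$$
f=\frac1{p(1-p)(1+p)},\qquad \mathcal F(\pi)=\frac1{p(1+p)^2}.
$$

Since $Z_L-\mathbb E[Z_L|X_{1:L}]=\partial\ln\Pr(S_1|X_{1:L})$, the missing information is the average Fisher information of the posterior of $S_1$. Only the word $1^L$ leaves $S_1$ in doubt, and

$$
\Pr(A,1^L)=\frac{p^{\lceil L/2\rceil}}{1+p},\qquad \Pr(B,1^L)=\frac{p^{1+\lfloor L/2\rfloor}}{1+p}.
$$

For odd $L$ the posterior is uniform for every $p$, so $J_L=0$. For even $L$ the posterior is $\pi$ and the word has probability $p^{L/2}$, so $J_L=p^{L/2}\mathcal F(\pi)$. Eq. (7) gives

$$
\epsilon_L=\frac{1-p^{L/2}\,\mathbf 1_{L\text{ even}}}{p(1+p)^2}.
$$

Ref. [1] obtains this expression from the left and right eigenvectors of a $4\times4$ matrix.

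### B. No exact synchronization

Let the $S_t$ be independent signs with mean $\theta\in(-1,1)$, and observe $X_t=S_tS_{t+1}$. This is a regular, stationary unifilar presentation, with

$$
S_{t+1}=S_tX_t,\qquad \mathrm P(x|s)=\frac{1+\theta sx}{2},\qquad \pi\vec f=\frac1{1-\theta^2}.
$$

For $\theta\ne0$ the two states predict differently, so the presentation is faithful and $f=1/(1-\theta^2)$. Every finite history leaves both states possible. Neither is therefore an estimation state, and the fine-graining argument of Ref. [1] does not apply.

At $\theta=0$ the formula fails. Reversing all signs preserves the observations and sends $\theta$ to $-\theta$. Every word probability is thus even in $\theta$, so $\mathcal F_L=0$ for all $L$, whereas $\pi\vec f=1$. Faithfulness must consequently mean more than generating the right process at all nearby parameters.

## VIII. Conclusion

The rate formula follows from the Pythagorean identity (2) and the estimate (4). The identity computes the information of an observer who knows the initial state. The estimate shows that an observer who must guess the state learns at the same asymptotic rate. Estimation states remain a convenient way to describe finite-length behavior, but neither they nor the spectrum of their dynamic is needed to find the rate.

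## Appendix A: Convergence for finite presentations

Consider a regular, stationary, faithful presentation with finitely many states and symbols. We show that $f_L\to\pi\vec f$ exponentially fast, even if there are infinitely many estimation states.

Let $c$ bound all the $|\sigma_t|$, and let $\Pi_L$ denote conditional expectation given $X_{1:L}$. Since $\Pi_{L-1}Z_L=\Pi_{L-1}Z_{L-1}$, we have $f_L=\|u_L\|^2$, where $u_L=(\Pi_L-\Pi_{L-1})Z_L$.

Let $V$ be the conditional expectation of $Z_{L-1}$ given $X_{1:L-1}$ and the class of $S_L$. Then $|V|\le cL$. Further conditioning on $X_L$ leaves $V$ unchanged, because the law of $X_L$ given $(S_1,X_{1:L-1})$ depends only on that class. Hence

$$
u_L-\sigma_L=\Pi_L(V-\Pi_{L-1}V)-(\sigma_L-\Pi_L\sigma_L).
$$

Substituting the best guess for the class of $S_L$, as in Sec. IV, bounds the two projection errors by $2cL\sqrt{\delta_{L-1}}$ and $2c\sqrt{\delta_{L-1}}$. Therefore

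$$
\Bigl|\sqrt{f_L}-\sqrt{\pi\vec f}\,\Bigr|\le2c(L+1)\sqrt{\delta_{L-1}} .
$$

It remains to see that $\delta_k$ decays exponentially. Ref. [6] proves this for $\epsilon$-machines, and the following argument covers our setting. For $s,s'$ in the support of $\pi$, let $\sum'$ run over the length-$k$ words that both can emit and that lead them to inequivalent states. Put

$$
m_k(s,s')={\sum_w}'\min\{\pi(s)\Pr(w|s),\,\pi(s')\Pr(w|s')\},\qquad
\beta_k=\max_{s,s'}{\sum_w}'\sqrt{\Pr(w|s)\Pr(w|s')} .
$$

On each such word, any guess is wrong for at least one of the two starting states, so $m_k(s,s')\le\delta_k$. Cauchy–Schwarz then gives $\beta_k\le\sqrt{\delta_k}/\pi_{\min}\to0$, where $\pi_{\min}$ is the least positive entry of $\pi$.

The support of $\pi$ is closed under transitions, so splitting words gives $\beta_{k+l}\le\beta_k\beta_l$. Thus $\beta_k$ decays exponentially. Running the model from the most probable initial state given $X_{1:k}$ shows that $\delta_k\le\sum_{s,s'}m_k(s,s')$. Each term is at most $\beta_k$, which completes the proof.

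## Appendix B: A myopic rate with no limit

Take states $(n,b,u_1,\dots,u_n)$, where $n\in\{2,4,8,\dots\}$ and the other entries are signs. Let $\pi$ give probability $1/n$ to the value $n$ and make the signs independent and uniform. Each step is of one of two kinds:

- With probability $1/n$, the model *resets*. It draws a new state $s'$, with first entry $n'$, with probability proportional to $\pi(s')/n'$. It emits the name of $s'$.
- Otherwise it emits $(n,u_1,y)$, where $y$ is a fresh sign of mean $b\theta$. It then moves to $(n,b,u_2,\dots,u_n,bu_1)$.

The second move permutes the states with a given $n$, and resets return to each state the mass they remove. So $\pi$ is stationary for every $\theta$, and we take $\mu=\pi$. The presentation is unifilar, irreducible and aperiodic. It is regular at $\theta=0$, since its scores are uniformly bounded nearby. It is faithful, since a reset reveals the state.

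At $\theta=0$, a reset has score $0$ and any other step has score $by$. Let $N$ count the steps before the first reset, and put $M=\min(N,L)$. If $M>n$, the observations reveal the initial $b$, and no information is missing. If $M\le n$, that sign is still uniform given the observations. The conditional variance of $Z_L$ is then $(y_1+\dots+y_M)^2$, whose mean given $n$ and $N$ is $M$. Hence

$$
J_L=\mathbb E[M\,\mathbf 1_{M\le n}].
$$

Taking differences in Eq. (2) gives

$$
f_{L+1}-\pi\vec f=L\Pr(N>L,\ n=L)-\Pr(N>L,\ n>L).
$$

The last term tends to zero. The first equals $(1-1/L)^{L+1}$ when $L\in\{2,4,8,\dots\}$, and is zero otherwise. So $f_L$ has the two limit points $\pi\vec f$ and $\pi\vec f+1/e$. The convergence of $\mathcal F_L/L$ in the theorem cannot, in general, be strengthened to convergence of $f_L$.
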